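# Count Your Bases: The Exact Privacy-Utility Exponent of Federated Representation Learning with Gaussian Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems usually obtain user-level privacy by clipping the clients' messages, summing them, and adding Gaussian noise. Shen et al. (2023) showed that such a server learns a shared $k$-dimensional linear representation in $\mathbb R^d$, from $n$ clients with noiseless labels, to error roughly $d/(n\epsilon)$. We determine the best error this server can reach, over all client procedures and any number of rounds. With $m\le d$ samples per client and budget $\rho\asymp\epsilon^2/\log(1/\delta_{dp})$, it is
$$\exp\big(-(1+o(1))\,\rho\, m\,h^2/d^2\big),$$
where $h$ is the **largest number of disjoint bases of $\mathbb R^k$ that can be formed from the clients' classifier heads**. The formula holds for each configuration of heads, under sample-size conditions like those of Shen et al., once $\rho$ dominates a start-up cost. The incoherence and condition numbers that govern earlier bounds do not enter the exponent. The lower bound combines an information inequality for noisy sums with the Brascamp–Lieb inequality. A polynomial-time protocol attains it by privately rescaling the heads.

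## 1 Introduction

Clients in federated learning (FL) often agree on which features matter and disagree on how to use them. It is then natural to train one representation jointly and keep a personal head on each device. The joint training leaks information, so the server releases only noisy sums of clipped messages, which gives user-level differential privacy (DP).

Shen et al. (2023) analyze this design, called CENTAUR, for linear representations with noiseless labels. Their error bound is
$$\tilde O\big(\kappa\mu^2k^{1.5}\,d/(n\epsilon)\big),\tag{1}$$
where $\kappa$ is the condition number of the heads and $\mu$ their incoherence. They point out that they prove no lower bound. Their server is generic, since it clips and adds whatever the clients send. We ask how far (1) can be improved by changing everything except this aggregation step.

**Contributions.** We answer the question up to a factor $1+o(1)$ in the exponent.

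1. No protocol built from noisy sums has error exponent above $(1+o(1))\rho mh^2/d^2$ (Theorem 5.2). Messages may be arbitrary, data may be reused, and the protocol may be designed for the given heads.
2. A polynomial-time protocol attains this exponent knowing only three scalar bounds on the heads (Theorem 5.1).
3. The relevant measure of client diversity is therefore combinatorial. Heads in general position have $h=\lfloor n/k\rfloor$, however large $\mu$ and $\kappa$ are. The worst heads allowed by Shen et al. have $h\approx n/(\mu^2k)$.
4. In that worst case, a small constant error takes $\tilde\Theta(\mu^2kd/\sqrt{m\rho})$ clients (Corollary 5.4). So at fixed $m$, the linear dependence on $d$ in the client requirement of (1) is optimal for this server.

### 1.1 Related Work

Jain et al. (2021) began the study of private shared linear representations. Shen et al. (2023), building on Collins et al. (2021), reduced the dependence on dimension from $d^{1.5}$ to $d$. Snedeker et al. (2025) treat noisy labels and sub-Gaussian inputs. All these error bounds decay polynomially in $n\epsilon$.

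Shrinking the clipping threshold along with the residual is a known idea. Varshney et al. (2022) use it for regression. Asi et al. (2022) use localization to get nearly exponential rates for convex interpolation problems, with an exponent linear in $n$. Bombari et al. (2025) give precise asymptotics for one-pass private gradient descent. These works do not find the optimal exponent over all aggregation protocols, and they have no heterogeneous heads.

The closest lower-bound model is the Gaussian aggregation oracle of Asi et al. (2026), who study selection through a reduction to local privacy. Menart and Nikolov (2025) bound the running time of optimizers with private oracles. Some restriction on the mechanism is necessary in our problem. When $m\ge d$ and the heads are in general position, an unrestricted $(\epsilon,\delta_{dp})$-DP curator recovers the subspace exactly (Singhal and Steinke, 2021).

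Several of our tools come from elsewhere. Lemma B.1 is in the spirit of dependence balance bounds for channels with feedback (Hekstra and Willems, 1989; Sula et al., 2020). Our descent resembles the feedback code of Schalkwijk and Kailath (1966). The link between bases and radial isotropic position is due to Barthe (1998); see also Forster (2002) and Hardt and Moitra (2013). Our rescaling step is related to the private preconditioning of Kamath et al. (2019). We initialize with the noisy power method (Hardt and Price, 2014), and we use privacy to justify data reuse, following Dwork et al. (2015).

## 2 Notations and Background on Privacy

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathrm{clip}(g;\zeta)=g\min\{1,\zeta/\|g\|_F\}$. For rank-$k$ matrices, $\mathrm{dist}(B,B')\le1$ is the sine of the largest principal angle between their column spans. It is a metric on subspaces. The letters $c,C$ denote positive absolute constants, and $\Xi$ denotes a fresh standard Gaussian matrix.

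**Definition 2.1 (Aggregation protocol).** The protocol has finitely many rounds. In round $t$, client $i$ computes a vector $\phi_{i,t}$ from its data $Z_i$, the past releases $Y_{<t}$, and a random seed. The server releases
$$Y_t=\sum_{i=1}^n\phi_{i,t}+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).$$
The output is a function of the transcript $Y=(Y_t)_t$ and the seed. The protocol has *budget* $\rho$ if $\sum_t\|\phi_{i,t}\|^2\le2\rho$ always holds for every $i$.

After rescaling, one round of the CENTAUR server is
$$\mathrm{Release}(g_i;\zeta,\sigma)=\sum_i\mathrm{clip}(g_i;\zeta)+\sigma\zeta\,\Xi,$$
and it uses budget $1/(2\sigma^2)$. The definition also covers DP-FedAvg, the private power method, adaptive clipping, and per-client accounting (Feldman and Zrnic, 2021). Client sampling is treated in Remark B.3.

**Threat Model.** We use the billboard model: the transcript is public, and heads stay on the devices. A protocol with budget $\rho$ is $(\alpha,4\alpha\rho)$-Rényi DP for all $\alpha>1$ under replacement of one client's data (Lemma A.1). Hence it is $(4\rho+4\sqrt{\rho\log(1/\delta_{dp})},\delta_{dp})$-DP.

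## 3 Problem Formulation

Client $i$ holds $Z_i=(X_i,y_i)$, where the matrices $X_i\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries and
$$y_i=X_i\theta_i,\qquad\theta_i=B^*w_i.$$
The representation $B^*\in\mathbb R^{d\times k}$ has orthonormal columns, and the heads $w_i\in\mathbb R^k$ are fixed. The goal is an output $\hat B$ with small $\mathrm{dist}(\hat B,B^*)$. We take $m\le d$, since $d$ samples already determine $\theta_i$.

After rescaling the labels, the incoherence assumption of Shen et al. reads
$$\|w_i\|\le1,\qquad\sum_iw_iw_i^\top\succeq\frac nK I,\qquad K=\mu^2k\ge k.\tag{2}$$

**Definition 3.1.** The *packing number* $h$ is the largest number of disjoint sets of $k$ clients such that the heads in each set form a basis of $\mathbb R^k$.

By the base packing theorem of Edmonds (1965b),
$$h=\lfloor h_*\rfloor,\qquad h_*=\min_{F\subsetneq\mathbb R^k}\frac{\#\{i:w_i\notin F\}}{\operatorname{codim}F},\tag{3}$$
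where $F$ ranges over subspaces. Under (2),
$$\#\{i:w_i\notin F\}\ge\sum_i\|P_{F^\perp}w_i\|^2\ge(n/K)\operatorname{codim}F.$$
Thus $\lfloor n/K\rfloor\le h\le n/k$. Since $h\ge1$, we also have $h\ge n/(2K)$.

A tiny perturbation of the heads can change $h$, so finite-sample bounds need a precision parameter. Let $\chi\ge1$ be such that every linearly independent set of heads has least singular value at least $1/\chi$. Only $\log\chi$ appears below, and only in additive terms. For heads with entries in $2^{-b}\mathbb Z$ one can take $\log\chi\le k(b+\log k)$.

## 4 Private Representation Learning with Rescaled Heads

Fix an accuracy parameter $\eta$ and a failure probability $\beta$. Put
$$L=\rho+\log\frac{nd}\beta,\qquad \ell=K\log(e\chi),\qquad\bar r=e^{-8\ell/\eta},\qquad\rho_0=C\,\frac{K^2d^2}{n^2m}\Big(\log d+\frac\ell\eta\Big).$$

**Client procedure.** Let $\Sigma_i=\frac dmX_i^+X_i$, which is $d/m$ times the projection onto the row space of $X_i$. The client knows $\Sigma_i$ and $\Sigma_i\theta_i=\frac dmX_i^+y_i$. Initialization produces an orthonormal $B_0$, and every later iterate $B$ satisfies $B_0^\top B=I$. The client fits its head by
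$$\hat a_i(B)=(B_0^\top\Sigma_iB)^{-1}B_0^\top\Sigma_i\theta_i,$$
using $0$ if the inverse does not exist. For a public $k\times k$ matrix $A$, its *rescaled head* $u_i$ is given by
$$c_i=(1+\|A\hat a_i(B)\|^2)^{-1/2},\qquad u_i=c_iA\hat a_i(B),\qquad M(A,B)=\sum_iu_iu_i^\top.\tag{4}$$
Note that $\|u_i\|\le1$.

**Algorithm 1: Server$(\rho,\eta,\beta,K,\chi,h)$**

1. *Initialization.* Let $v_i=X_i^\top y_i/m$ and $p=\lceil C(k+L)\rceil$. Draw a uniformly random orthonormal $Q\in\mathbb R^{d\times p}$. Repeat $\lceil\log_2(6\sqrt d)\rceil+1$ times:
   - $Y\leftarrow\mathrm{Release}\big(v_iv_i^\top Q;\ 18\sqrt{d/m},\ cn\sqrt m/(Kd)\big)$.
   - $Q\leftarrow$ an orthonormal basis of the columns of $Y$.

   Let $B_0$ hold the top $k$ left singular vectors of the last $Y$.
2. *Warm start.* Run Descent$(B_0,I,n/(5K),1)$ until $r\le\bar r$. Call the result $B_1$.
3. *Rescaling.* Set $A=I$. Repeat at most $\lceil12\ell/\eta^2\rceil+1$ times:
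   - With $u_i$ computed from $(A,B_1)$, let $\hat M$ be the symmetric part of $\mathrm{Release}\big(u_iu_i^\top;\ 1,\ c\eta h/\sqrt{k+L}\big)$.
   - If $\hat M\succeq(1-2\eta)hI$, leave the loop.
   - Otherwise set $A\leftarrow(I+\eta vv^\top)^{1/2}A$, where $v$ is a bottom unit eigenvector of $\hat M$.
4. *Main phase.* Run Descent$(B_1,A,(1-3\eta)h,\bar r)$ for as many rounds as budget $\rho-\rho_0$ allows. Output the last iterate.

**Algorithm 2: Descent$(B,A,\lambda,r)$**

Each client computes $(c_i,u_i)$ from $(A,B)$ once and keeps them fixed. Set $\gamma=\eta m/(nd)$ and $\sigma^2=\lambda m/(\gamma d^2)$. In each round:

1. Client $i$ computes $G_i=c_i\Sigma_i(\theta_i-B\hat a_i(B))\,u_i^\top$.
2. $Y\leftarrow\mathrm{Release}\big(G_i;\ (1+10\eta)r\sqrt{d/m},\ \sigma\big)$.
3. $B\leftarrow B+\gamma(I-B_0B_0^\top)YA$.
4. $r\leftarrow r\exp(-(1-C_1\eta)\gamma\lambda/2)$, where $C_1$ is an absolute constant.

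## 5 The Exact Utility-Privacy Trade-off

**High level idea.** A noisy sum carries much information only when many clients send correlated messages. But such messages also teach the server about each sender's own data. Lemma B.1 makes this precise:
$$I(Z;Y)\le\sum_i\sqrt{\rho\,I(Z_i;Y)}.$$
Each client sees only a small projection of the representation, so the Brascamp–Lieb inequality bounds $\sum_iI(Z_i;Y)$ by a multiple of $I(Z;Y)$. For a suitable prior this multiple is about $hm/d$, and the two inequalities together bound $I(Z;Y)$.

For the upper bound, $h$ disjoint bases allow the server to stretch the heads until $M(A,B_1)\succeq(1-3\eta)hI$. Every direction is then supported by about $h$ clients' worth of messages at the clipping threshold.

**Theorem 5.1 (Utility).** There are absolute constants $\eta_0,C_0,C_1$ for which the following holds. Suppose that (2) holds, $\eta\le\eta_0$, $\rho\ge\rho_0$, and
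$$C_0\,\eta^{-3}K\,(k+L+d/n)\le m\le d.\tag{5}$$
Then Algorithm 1 has budget $\rho$ and uses at most $2\rho n^2$ rounds. With probability at least $1-\beta$,
$$\mathrm{dist}(\hat B,B^*)\le\exp\Big(-(1-C_1\eta)\,\frac{(\rho-\rho_0)\,m\,h^2}{d^2}\Big).$$

For constant $\eta$ and $\rho=O(\log n)$, the lower bound on $m$ in (5) is no stronger than the assumption $m\gtrsim\max(k^2,k^4d/n)$ of Shen et al., which hides factors of $\mu$, $\kappa$ and logarithms. Their analysis of the initialization also uses Gaussian inputs.

**Theorem 5.2 (Lower bound).** Let $\eta\le1/4$ and $d\ge k/\eta$. Fix heads of norm at most $1$ that span $\mathbb R^k$, and any aggregation protocol with budget $\rho$. There are an orthonormal $B^*$ and a matrix $R$ with $(1-\eta)I\preceq R\preceq I$ such that, on the instance with representation $B^*$ and heads $Rw_i$,
$$\mathbb E\log\frac1{\mathrm{dist}(\hat B,B^*)}\le(1+C\eta)\,\rho\left[\frac{m(h+1)^2}{d^2}+\frac{(h+1)\log(dk)}{\eta d}\right]+\frac{C\log(e\chi)}\eta.$$

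The matrix $R$ arises from orthonormalizing the representation, and it does not change $h$. Theorem 5.2 is proved in Appendix B, and Theorem 5.1 in Appendices C and D.

**Overall Utility-Privacy Trade-off.** For given heads, define
$$\mathcal V=\sup_{\text{protocols with budget }\rho}\ \ \inf_{B^*,\ \frac12I\preceq R\preceq I}\ \mathbb E\log\frac1{\mathrm{dist}(\hat B,B^*)}.$$

**Corollary 5.3.** Consider any sequence of problems satisfying (2), with $m\le d$, $h\to\infty$, and
$$m\gg K\Big(k+\rho+\log(nd)+\frac{d\log d}n\Big),\qquad\rho\gg\frac{K^2d^2(\log d+\ell)}{n^2m},$$
where $\gg$ means that the ratio tends to infinity. Then
$$\mathcal V=(1+o(1))\,\frac{\rho\,m\,h^2}{d^2}.$$

*Proof.* Let $\eta\to0$ slowly and take $\beta=1/d$. The heads $Rw_i$ have packing number $h$ and admit the parameters $4K$ and $2\chi$. Since $\log(1/\mathrm{dist})\ge0$ and $\rho_0=o(\rho)$, Theorem 5.1 gives the lower estimate on $\mathcal V$. Since $h\ge n/(2K)$, we have $hm\gg d\log d$ and $\rho mh^2/d^2\gg\log(e\chi)$. Theorem 5.2 then gives the upper estimate. ∎

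**Corollary 5.4.** Suppose that $n/K$ is an integer, $d\ge4k$, and $nm\ge Kd\log d$. Take $n/K$ copies of each standard basis vector as heads, and let the remaining heads be zero. There is an absolute constant $c_2>0$ such that reaching error $c_2$ with probability $1/2$, for all $B^*$ and all $\frac12I\preceq R\preceq I$, requires
$$n\ge cKd/\sqrt{m\rho}.$$
Under (5) with $\eta=\eta_0$, the condition $n\ge CKd\sqrt{\log d/(m\rho)}$ suffices for all heads satisfying (2).

*Proof.* These heads have $h=n/K$ and $\chi=1$. Theorem 5.2 with $\eta=1/4$ gives $\frac12\log(1/c_2)\le C\rho mh^2/d^2+C$, which proves the first claim for small $c_2$. For the second, run Phase 1, and run Phase 2 only until $r\le c_2$. Then apply Lemmas D.1 and C.2. ∎

**Conclusion.** For a server that releases noisy sums, the optimal error in noiseless linear representation learning is exponentially small, with exponent set by the number of disjoint bases among the heads. Our matching upper bound needs Gaussian inputs and $m\gg\mu^2k^2$. The exact exponent for $m$ comparable to $k$ remains open.

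## References

- Asi, Chadha, Cheng, Duchi (2022). Private optimization in the interpolation regime: faster rates and hardness results. arXiv:2210.17070.
- Asi, Feldman, Nelson, Nguyen, Talwar, Zhou (2026). Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
- Barthe (1998). On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*
- Bombari, Luo, Seroussi, Mondelli (2025). High-dimensional private linear regression with optimal rates. arXiv:2505.16329.
- Carlen, Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*.
- Collins, Hassani, Mokhtari, Shakkottai (2021). Exploiting shared representations for personalized federated learning. *ICML*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Edmonds (1965a). Minimum partition of a matroid into independent subsets. *J. Res. Nat. Bur. Standards*.
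- Edmonds (1965b). Lehman's switching game and a theorem of Tutte and Nash-Williams. *J. Res. Nat. Bur. Standards*.
- Feldman, Zrnic (2021). Individual privacy accounting via a Rényi filter. *NeurIPS*.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Hardt, Moitra (2013). Algorithms and hardness for robust subspace recovery. *COLT*.
- Hardt, Price (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.
- Hekstra, Willems (1989). Dependence balance bounds for single-output two-way channels. *IEEE Trans. Inf. Theory*.
- Jain, Rush, Smith, Song, Thakurta (2021). Differentially private model personalization. *NeurIPS*.
- Kamath, Li, Singhal, Ullman (2019). Privately learning high-dimensional distributions. *COLT*.
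- Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- Schalkwijk, Kailath (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*.
- Shen, Ye, Kang, Hassani, Shokri (2023). Share your representation only: guaranteed improvement of the privacy-utility tradeoff in federated learning. *ICLR*; arXiv:2309.05505.
- Singhal, Steinke (2021). Privately learning subspaces. arXiv:2106.00001.
- Snedeker, Zhou, Bassily (2025). Private model personalization revisited. arXiv:2506.19220.
- Sula, Gastpar, Kramer (2020). Sum-rate capacity for symmetric Gaussian multiple access channels with feedback. *IEEE Trans. Inf. Theory*.
- Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- Varshney, Thakurta, Jain (2022). (Nearly) optimal private linear regression via adaptive clipping. arXiv:2207.04686.
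- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.

## Appendix A. More on Preliminaries

We use the following published results.

**(F1) I-MMSE identity** (Guo et al., 2005). For a square-integrable vector $S$ and an independent standard Gaussian $\xi$,
$$I(S;S+\xi)=\tfrac12\int_0^1\mathbb E\big\|S-\mathbb E[S\mid\sqrt sS+\xi]\big\|^2ds.$$

**(F2) Geometric Brascamp–Lieb inequality, entropy form** (Barthe, 1998; Carlen and Cordero-Erausquin, 2009). Let $\mathcal N$ be the standard Gaussian law. If orthogonal projections $P_i$ satisfy $\sum_iP_i\preceq\Lambda I$, then every law $\nu$ satisfies
$$\sum_i\mathrm{KL}(P_i\nu\,\|\,P_i\mathcal N)\le\Lambda\,\mathrm{KL}(\nu\,\|\,\mathcal N).$$
Here $P_i\nu$ is the image of $\nu$ under $P_i$. The usual statement assumes that a weighted sum of projections equals $I$. To obtain this version, decompose $I-\Lambda^{-1}\sum_iP_i$ into weighted rank-one projections and drop their nonnegative terms.

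**(F3) Matrix Chernoff bound** (Tropp, 2015, Theorem 5.1.1). For independent random orthogonal projections on $\mathbb R^D$ and $0<\eta\le1$,
$$\mathbb E\Big\|\sum_iP_i\Big\|\le(1+\eta)\Big\|\sum_i\mathbb EP_i\Big\|+\frac{\log D}\eta.$$

**(F4) Covering theorem** (Edmonds, 1965a). Let $g$ be a positive integer. A finite family of vectors splits into $g$ linearly independent sets if every subspace $F$ contains at most $g\dim F$ of them.

**(F5) Random matrices** (Vershynin, 2018). For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a\pm(\sqrt b+x)$ with probability at least $1-2e^{-x^2/2}$. Also, for a fixed subspace $V$ and $\delta\le1$, with probability at least $1-2\cdot9^{\dim V}e^{-c\delta^2m}$,
$$|x^\top(\Sigma_i-I)x'|\le\delta\|x\|\|x'\|\quad\text{for all }x,x'\in V.\tag{6}$$
The second statement is the Johnson–Lindenstrauss lemma applied on a $1/4$-net.

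**Lemma A.1.** A protocol with budget $\rho$ is $(\alpha,4\alpha\rho)$-RDP. Suppose further that the clients' datasets are independent. Consider an event determined by $Z_i$, the transcript and the seed. If it has probability at most $q$ for every fixed transcript and seed, then it has probability at most $e^\rho\sqrt q$ in the actual run.

*Proof.* Fix the data and the seed. Compare two runs in which the message rules of client $i$ differ by $\psi_t=\psi_t(Y_{<t})$. Under the second run, the likelihood ratio of the transcripts is
$$\exp\Big(\sum_t\langle\xi_t,\psi_t\rangle-\tfrac12\sum_t\|\psi_t\|^2\Big).$$
The same expression with $\alpha\psi_t$ in place of $\psi_t$ has mean one. So the $\alpha$-th moment of the ratio is at most $\exp\big(\frac{\alpha(\alpha-1)}2\sup\sum_t\|\psi_t\|^2\big)$.

If the client's data are replaced, the supremum is at most $8\rho$, which proves the first claim. If the client sends zeros in the second run, the second moment is at most $e^{2\rho}$, and that run's transcript is independent of $Z_i$. Cauchy–Schwarz gives the second claim. ∎

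## Appendix B. Proof of the Lower Bound

### B.1 An information inequality for noisy sums

**Lemma B.1.** Let $Z=(Z_1,\dots,Z_n)$ have any joint law. For a protocol with budget $\rho$ and a fixed seed, $I(Z;Y)$ is finite and
$$I(Z;Y)\le\sum_i\sqrt{\rho\,I(Z_i;Y)}.$$

*Proof.* Let $S_t=\sum_i\phi_{i,t}$. For $s\in[0,1]$, define
$$\hat S_{t,s}=\mathbb E[S_t\mid Y_{<t},\sqrt sS_t+\xi_t],\qquad\hat S^{\,i}_{t,s}=\mathbb E[S_t\mid Z_i,Y_{<t},\sqrt sS_t+\xi_t].$$
For families indexed by $(t,s)$, write $(U,V)=\sum_t\int_0^1\mathbb E\langle U_{t,s},V_{t,s}\rangle\,ds$ and $|U|^2=(U,U)$.

The chain rule and (F1), applied conditionally, give
$$2I(Z;Y)=|S-\hat S|^2,\qquad2I(Z;Y\mid Z_i)=|S-\hat S^{\,i}|^2.$$
Both are finite because the messages are bounded. Subtracting and using Pythagoras gives
$$2I(Z_i;Y)=|\hat S^{\,i}-\hat S|^2.$$
The message $\phi_{i,t}$ is a function of $(Z_i,Y_{<t})$, so $(S-\hat S^{\,i},\phi_i)=0$. Therefore
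$$2I(Z;Y)=(S-\hat S,S)=\sum_i(\hat S^{\,i}-\hat S,\phi_i)\le\sum_i\sqrt{2I(Z_i;Y)}\sqrt{2\rho}.\qquad∎$$

### B.2 The hardest directions

Let $F$ attain the minimum in (3). It is spanned by heads, since otherwise the span of the heads in $F$ would give a smaller ratio.

Put $j=\operatorname{codim}F$ and $\mathcal I=\{i:w_i\notin F\}$, so that $|\mathcal I|=jh_*\le j(h+1)$. Let $Q\in\mathbb R^{k\times j}$ be an orthonormal basis of $F^\perp$, and put $\bar w_i=Q^\top w_i$.

**Lemma B.2.** There is a matrix $0\prec\Gamma\preceq I_j$ with $\det\Gamma\ge\chi^{-j/\eta}$ such that the unit vectors $z_i=\Gamma\bar w_i/\|\Gamma\bar w_i\|$ satisfy
$$\sum_{i\in\mathcal I}z_iz_i^\top\preceq(1+\eta)(h+1)I.$$

*Proof.* Take a subspace of $\mathbb R^j$ of dimension $b$. By (3), applied to its preimage in $\mathbb R^k$, it omits at least $(j-b)h_*$ of the vectors $(\bar w_i)_{i\in\mathcal I}$. So it contains at most $bh_*$ of them. By (F4), these vectors split into $h+1$ independent sets.

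Each such set $J$ has least singular value at least $1/\chi$. Indeed, the corresponding heads together with a basis of $F$ made of heads are independent. Hence $\sum_{i\in J}\alpha_iw_i$ has distance at least $\|\alpha\|/\chi$ from $F$.

Let $0\prec P\preceq I$, and let $\bar W_J$ have columns $(\bar w_i)_{i\in J}$. Hadamard's inequality and eigenvalue interlacing give
$$\prod_{i\in J}\bar w_i^\top P\bar w_i\ge\det(\bar W_J^\top P\bar W_J)\ge\chi^{-2|J|}\det P.$$
Define
$$f(P)=\sum_{i\in\mathcal I}\log(\bar w_i^\top P\bar w_i)-(1+\eta)(h+1)\log\det P.$$
Summing over the $h+1$ sets gives
$$f(P)\ge-\eta(h+1)\log\det P-2j(h+1)\log\chi.$$
Also $f(I)\le0$. So $f$ has a minimizer $P$ on $\{0\prec P\preceq I\}$, and $\det P\ge\chi^{-2j/\eta}$.

Take $\Gamma=P^{1/2}$. For a unit vector $v$, the path $\Gamma(I-\varepsilon vv^\top)\Gamma$ is feasible for small $\varepsilon\ge0$. The derivative of $f$ along it at $0$ is $(1+\eta)(h+1)-\sum_i\langle z_i,v\rangle^2$, and this must be nonnegative. ∎

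### B.3 Proof of Theorem 5.2

**The prior.** Let $\Omega\in\mathbb R^{(d-k)\times j}$ be standard Gaussian. Put $D=j(d-k)$ and $\tau=\eta/(3\sqrt d)$, and set
$$\Theta=\tau\,\Omega\,\Gamma Q^\top,\qquad\theta_i=\frac1{1+\eta}\begin{pmatrix}I_k\\ \Theta\end{pmatrix}w_i.$$
Then $\theta_i=B^*Rw_i$, where
$$B^*=\begin{pmatrix}I_k\\ \Theta\end{pmatrix}(I+\Theta^\top\Theta)^{-1/2},\qquad R=\frac{(I+\Theta^\top\Theta)^{1/2}}{1+\eta}.$$
By Gaussian concentration, the event $\mathcal G=\{\|\Omega\|\le3\sqrt d\}$ has probability at least $1-e^{-d/2}\ge1-\eta$. On $\mathcal G$ we have $\|\Theta\|\le\eta$, and so $(1-\eta)I\preceq R\preceq I$.

**Bound on the information.** Condition on the seed and on $X=(X_i)_i$. Let $\Pi_i$ project onto the row space of the last $d-k$ columns of $X_i$.

For $i\notin\mathcal I$, the data $Z_i$ do not depend on $\Omega$. For $i\in\mathcal I$, they are a function of $P_i\Omega:=\Pi_i\Omega z_iz_i^\top$, and $P_i$ is an orthogonal projection on $\mathbb R^D$. Let $\Lambda=\|\sum_{i\in\mathcal I}P_i\|$.

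Apply (F2) to the posterior of $\Omega$ and average over $Y$. This gives
$$\sum_{i\in\mathcal I}I(Z_i;Y)\le\Lambda\, I(\Omega;Y).$$
Since $I(\Omega;Y)=I(Z;Y)$, Lemma B.1 and Cauchy–Schwarz give $I(\Omega;Y)\le\sqrt{\rho|\mathcal I|\Lambda I(\Omega;Y)}$. That is,
$$I(\Omega;Y)\le\rho\,|\mathcal I|\,\Lambda.\tag{7}$$
Now average over $X$ and the seed. Rotation invariance gives $\mathbb E\Pi_i\preceq\frac m{d-k}I$. By (F3) and Lemma B.2,
$$\bar I:=I(\Omega;Y\mid X,\text{seed})\le\rho j(h+1)\Big[(1+\eta)^2\frac{(h+1)m}{d-k}+\frac{\log(dk)}\eta\Big].\tag{8}$$

**Bound on small balls.** Fix a subspace $\hat B$. Suppose that $\Omega,\Omega'\in\mathcal G$ both give representations within distance $t$ of $\hat B$. The distance between these two representations is
$$\big\|(I+\Theta'\Theta'^\top)^{-1/2}(\Theta-\Theta')(I+\Theta^\top\Theta)^{-1/2}\big\|\ge\tfrac12\|\Theta-\Theta'\|.$$
Hence $\|\Theta-\Theta'\|\le4t$, and so $\|(\Omega-\Omega')\Gamma\|_F\le a:=4t\sqrt j/\tau$.

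For fixed $\Omega'$, this ellipsoid has volume at most $(2\pi ea^2/D)^{D/2}(\det\Gamma)^{-(d-k)}$. The Gaussian density is at most $(2\pi)^{-D/2}$. Using $d-k\ge3d/4$, we get
$$\Pr[\mathcal G,\ \mathrm{dist}(\hat B,B^*)\le t]\le\big(24\,t\,\chi^{1/\eta}/\eta\big)^D.\tag{9}$$

**Final result.** Let $\mathcal L=1_{\mathcal G}\log(1/\mathrm{dist}(\hat B,B^*))$ and $\mathcal L_0=\log(24\chi^{1/\eta}/\eta)$.

If $\hat B$ is independent of $\Omega$, then (9) gives $\Pr[\mathcal L\ge\mathcal L_0+x]\le e^{-Dx}$ for $x\ge0$. In that case $\mathbb Ee^{(D-1)(\mathcal L-\mathcal L_0)}\le D$. For the actual output, the Donsker–Varadhan inequality therefore gives
$$\mathbb E\mathcal L\le\mathcal L_0+\frac{\bar I+\log D}{D-1}\le\mathcal L_0+1+\frac{\bar I}{j(1-2\eta)d}.$$
Some $\Omega\in\mathcal G$ has $\mathbb E[\mathcal L\mid\Omega]\le\mathbb E\mathcal L/(1-\eta)$. Substituting (8) proves the theorem. ∎

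**Remark B.3 (Client sampling).** Suppose each message is multiplied by a secret independent Bernoulli$(p)$ variable $b_{i,t}$. Credit the protocol with amplification, by requiring only $p^2\sum_t\|\phi_{i,t}\|^2\le2\rho$.

Condition on the coins of the clients outside $\mathcal I$, and let $\mathcal J=\frac12|S-\hat S|^2\ge I(\Omega;Y)$. The identity $2I(Z_i;Y)=|\hat S^{\,i}-\hat S|^2$ still holds. In the proof of Lemma B.1, split $b\phi=p\phi+(b-p)\phi$. The second parts satisfy $|\sum_{i\in\mathcal I}(b_i-p)\phi_i|^2\le2\rho|\mathcal I|/p$. Hence
$$\mathcal J\le\sqrt{\rho|\mathcal I|\Lambda\mathcal J}+\sqrt{\rho|\mathcal I|\mathcal J/p}.$$
So (7) holds with $(\sqrt\Lambda+p^{-1/2})^2$ in place of $\Lambda$. The leading term of Theorem 5.2 is unchanged whenever $phm\gg d$.

## Appendix C. Utility Analysis

### C.1 The good event

Every noise multiplier in Algorithm 1 is at most $n$, so budget $\rho$ allows at most $2\rho n^2$ rounds. The budget is verified in Section C.5, independently of any random event.

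Set $\delta=\eta/\sqrt K$. We work on the intersection of the following events.

- Inequality (6) holds for every client $i$ and every iterate $B$, with $V=\mathrm{span}(B_0,B,B^*)$.
- The bounds on Gaussian matrices and on the vectors $v_i$ stated below and in Appendix D hold.

By (F5), standard Gaussian tail bounds and (5), each individual bound fails with probability at most $e^{-20L}$. For a bound on fresh noise, this is conditional on the data and the past. For a bound involving one client's data and the transcript, it holds for each fixed transcript, and Lemma A.1 then gives failure probability at most $e^{-9L}$ in the actual run. There are $O(n+\rho n^3)$ bounds, so all of them hold with probability at least $1-\beta$.

Lemma D.1 gives $\mathrm{dist}(B_0,B^*)\le0.1$. Define
$$B^\circ=B^*(B_0^\top B^*)^{-1},\qquad a_i=B_0^\top B^*w_i.$$
Then $\theta_i=B^\circ a_i$, $B_0^\top B^\circ=I$, $\|a_i\|\le1$, and $\|B^\circ-B_0\|\le0.11$. The singular values of $B_0^\top B^*$ are at least $0.99$. Any iterate $B$ has least singular value at least $1$, so $\mathrm{dist}(B,B^*)\le\|B^\circ-B\|$.

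### C.2 Fitting the head

**Lemma C.1.** If $\Delta=B^\circ-B$ has norm at most $1$, then
$$\|\hat a_i(B)-a_i\|\le2\delta\|\Delta a_i\|,\qquad\|\theta_i-B\hat a_i(B)-\Delta a_i\|\le6\delta\|\Delta a_i\|.$$

*Proof.* We have $\|B\|\le3$, so (6) gives $\|B_0^\top\Sigma_iB-I\|\le3\delta$. Since $B_0^\top\Delta=0$, it also gives $\|B_0^\top\Sigma_i\Delta a_i\|\le\delta\|\Delta a_i\|$. Both claims now follow from
$$\hat a_i-a_i=(B_0^\top\Sigma_iB)^{-1}B_0^\top\Sigma_i\Delta a_i,\qquad\theta_i-B\hat a_i=\Delta a_i-B(\hat a_i-a_i).\qquad∎$$

### C.3 One-step contraction

**Lemma C.2.** Suppose that Descent$(B,A,\lambda,r_0)$ starts with
$$s_{\min}(A)\ge1,\qquad\|B^\circ-B\|\le r_0\le1/\|A\|,\qquad M(A,B)\succeq\lambda I,\qquad\lambda\ge n/(5K).$$
After any number of rounds that use total budget $\rho'$, the iterate satisfies
$$\|B^\circ-B\|\le r\|A\|=r_0\|A\|\exp\big(-(1-C_1\eta)\rho'\lambda^2m/d^2\big).$$

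*Proof.* Let $M=\sum_iu_iu_i^\top$, $s=\gamma\lambda$, and $E=(B^\circ-B)A^{-1}$. We show by induction that $\|E\|\le r$. This holds at the start. It implies $\|B^\circ-B\|\le1$, so Lemma C.1 applies in every round.

*Clipping is inactive.* Lemma C.1 at the starting point gives
$$\|c_iAa_i-u_i\|\le2\delta r_0\|A\|\le2\delta.$$
For the current iterate, put $x_i=c_i(\theta_i-B\hat a_i(B))$. Since $c_i\Delta a_i=E\,c_iAa_i$, Lemma C.1 gives
$$\|x_i-Eu_i\|\le2\delta r+6\delta(1+2\delta)r\le9\delta r.$$
We have $G_i=\Sigma_ix_iu_i^\top$ and $\Sigma_i^2=\frac dm\Sigma_i$. By (6),
$$\|\Sigma_ix_i\|\le(1+10\delta)r\sqrt{d/m},\qquad\|E^\top\Sigma_ix_i-E^\top Eu_i\|\le11\delta r^2.\tag{10}$$
So no message is clipped. Also $B_0^\top G_i=0$ by the definition of $\hat a_i$. With $G=\sum_iG_i$, the next error matrix is
$$E'=E-\gamma G-(1+10\eta)\,r\sqrt{s/d}\,(I-B_0B_0^\top)\Xi.\tag{11}$$

*Bound on $\|E-\gamma G\|$.* Fix a unit vector $v$, and let $q=v^\top Mv\ge\lambda$. Then
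$$\sum_i|u_i^\top v|\le\sqrt{nq}\le q\sqrt{5K}.$$
By (10) and the choice $\gamma=\eta m/(nd)$,
$$v^\top E^\top Gv\ge v^\top E^\top EMv-25\eta r^2q,\qquad\gamma^2\|Gv\|^2\le2\gamma^2r^2\tfrac dm\,nq=2\eta\gamma r^2q.$$
Put $H=r^2I-E^\top E$, so that $0\preceq H\preceq r^2I$. Put $v'=(I-\gamma M)v$. Expanding gives
$$\|Ev\|^2-2\gamma v^\top E^\top EMv=r^2(1-2\gamma q)-v'^\top Hv'+\gamma^2v^\top MHMv.$$
Since $\gamma\|M\|\le\gamma n\le\eta$, the right side is at most $r^2(1-2\gamma q+\eta\gamma q)$. Adding these estimates gives $\|(E-\gamma G)v\|^2\le r^2(1-(2-53\eta)\gamma q)$. As $q\ge\lambda$,
$$\|E-\gamma G\|^2\le r^2\big(1-(2-53\eta)s\big).$$

*Bound on the noise.* The matrix $E-\gamma G$ is determined before $\Xi$ is drawn. By (F5) and (5),
$$\|\Xi\|\le(1+\eta)\sqrt d,\qquad\|(E-\gamma G)^\top(I-B_0B_0^\top)\Xi\|\le Cr\sqrt{k+L}.$$
Expanding $E'^\top E'$ in (11), we obtain
$$\|E'\|^2\le r^2\Big[1-(2-53\eta)s+C\sqrt{s(k+L)/d}+(1+C\eta)s\Big].$$
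By (5), $s\ge\eta m/(5Kd)\ge C_0(k+L)/(5\eta^2d)$. So the square-root term is at most $\eta s$. Hence $\|E'\|^2\le r^2e^{-(1-C_1\eta)s}$, which completes the induction.

Each round uses budget $1/(2\sigma^2)=\frac s2\cdot\frac{d^2}{\lambda^2m}$. This gives the stated formula for $r$. ∎

The lemma applies in Phase 2. By (2) and Lemma C.1, the matrix with columns $\hat a_i(B_0)$ has least singular value at least
$$0.99\sqrt{n/K}-2\delta\sqrt n\ge0.8\sqrt{n/K}.$$
Also $c_i^2\ge1/3$. Thus $M(I,B_0)\succeq\frac n{5K}I$, and Phase 2 ends with $\|B^\circ-B_1\|\le\bar r$.

### C.4 Rescaling the heads

**Lemma C.3.** Phase 3 ends with $s_{\min}(A)\ge1$, $\bar r\|A\|\le1/e$, and $M(A,B_1)\succeq(1-3\eta)hI$.

*Proof.* Write $\hat a_i=\hat a_i(B_1)$, and consider the potential
$$\Phi(A)=\sum_i\log(1+\|A\hat a_i\|^2)-h\log\det(A^\top A).$$
Initially $\Phi(I)\le2n\le4Kh$.

Take $h$ disjoint bases among the heads. For each of them, Lemma C.1 shows that the corresponding vectors $\hat a_i$ have least singular value at least $0.99/\chi-2\delta\bar r\sqrt k\ge1/(2\chi)$. Apply Hadamard's inequality to each basis, and drop the nonnegative terms of the other clients. This gives, for every invertible $A$,
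$$\Phi(A)\ge-2hk\log(2\chi).$$

By (F5), $\|\hat M-M(A,B_1)\|\le\eta h$ in every round. So whenever the server stretches along $v$, we have $\sum_i\langle u_i,v\rangle^2\le(1-\eta)h$. The stretch changes $\Phi$ by
$$\sum_i\log(1+\eta\langle u_i,v\rangle^2)-h\log(1+\eta)\le\eta(1-\eta)h-(\eta-\eta^2/2)h=-\eta^2h/2.$$
There are therefore at most $(8K+4k\log(2\chi))/\eta^2\le12\ell/\eta^2$ stretches. So the loop ends by passing its test, and then $M(A,B_1)\succeq(1-3\eta)hI$.

Each stretch has singular values in $[1,\sqrt{1+\eta}]$. Hence $s_{\min}(A)\ge1$ and $\|A\|\le e^{6\ell/\eta}\le1/(e\bar r)$. ∎

### C.5 Proof of Theorem 5.1

On every dataset, the first three phases use the following budgets.

- Phase 1 uses at most $CK^2d^2\log d/(n^2m)$.
- Phase 2 uses at most $CK^2d^2\ell/(\eta n^2m)$.
- Phase 3 uses at most $C\ell(k+L)/(\eta^4h^2)$. This is at most $CK^2d^2\ell/(\eta n^2m)$, because $h\ge n/(2K)$ and $(k+L)/\eta^3\le m\le d^2/m$.

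Their sum is at most $\rho_0$, so the total budget is at most $\rho$.

By Lemma C.3, Lemma C.2 applies in Phase 4 with $\lambda=(1-3\eta)h\ge n/(5K)$. Rounding the number of rounds down loses at most $\gamma\lambda/2\le1$ in the exponent. The factor $\bar r\|A\|\le1/e$ compensates for this. Therefore
$$\mathrm{dist}(\hat B,B^*)\le\exp\big(-(1-C_1\eta)(1-3\eta)^2(\rho-\rho_0)mh^2/d^2\big).$$
Enlarging the constant in the statement of the theorem completes the proof. ∎

## Appendix D. Analysis of the Initialization Procedure

**Lemma D.1.** On the good event, $\mathrm{dist}(B_0,B^*)\le0.1$.

*Proof.* Let $h_0=n/K$.

*The target matrix.* Let $e_i$ be a unit vector with $\theta_i=\|\theta_i\|e_i$, and let $z_i=X_ie_i$. We may write
$$X_i^\top z_i=\|z_i\|^2e_i+\|z_i\|(I-e_ie_i^\top)g_i,$$
where $g_i\sim\mathcal N(0,I_d)$ is independent of $z_i$. Hence $v_i=(1+\alpha_i)\theta_i+\beta_ig_i$, where
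$$\alpha_i=\frac{\|z_i\|^2-\|z_i\|\langle g_i,e_i\rangle}m-1,\qquad\beta_i=\frac{\|\theta_i\|\|z_i\|}m.$$
Gaussian tail bounds give $|\alpha_i|\le C\sqrt{L/m}$ and $\beta_i\le2/\sqrt m$. Let $V$ have columns $v_i$. By (F5) and (5),
$$\|V-[\theta_1,\dots,\theta_n]\|\le C\sqrt{(nL+d)/m}\le\sqrt{h_0}/100.$$
So $\lambda_k(VV^\top)\ge0.98h_0$ and $\lambda_{k+1}(VV^\top)\le10^{-4}h_0$. The matrix $U$ of the top $k$ eigenvectors satisfies $\mathrm{dist}(U,B^*)\le0.02$.

*Clipping is inactive.* The same decomposition gives $\|v_i\|\le6\sqrt{d/m}$. For each fixed $Q$ it gives
$$\|Q^\top v_i\|\le2+2(\sqrt p+C\sqrt L)/\sqrt m\le3.$$
Section C.1 transfers this bound to the actual iterates. Thus each release is $Y=VV^\top Q+N$ with $N=18ch_0\Xi/\sqrt d$. For small $c$, (F5) gives
$$\|N\|\le h_0/100,\qquad\|U^\top N\|\le h_0\sqrt{p/d}/100.$$

*Convergence.* Let $\omega=s_k(U^\top Q)$. The initial $Q$ spans the columns of a Gaussian matrix, so (F5) gives $\omega\ge\frac16\sqrt{p/d}$. As long as this bound holds, every unit vector $x$ in the row space of $U^\top Q$ satisfies
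$$\|U^\top Yx\|\ge0.92h_0\omega,\qquad\|(I-UU^\top)Yx\|\le0.0101h_0.$$
The vectors $Yx$ span a $k$-dimensional subspace of the span of the next $Q$. So the next value of $\omega$ is at least
$$\frac{90\omega}{\sqrt{1+8100\omega^2}}\ge\min\{2\omega,0.99\}.$$
Hence $\omega\ge0.99$ before the last round. In that round, $s_k(Y)\ge0.9h_0$ and $\|(I-UU^\top)Y\|\le0.0101h_0$. Therefore $\mathrm{dist}(B_0,U)\le0.02$, and the triangle inequality finishes the proof. ∎
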